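# The Exact Price of Comparator Adaptivity for Curved Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayo, Hadiji and van Erven (2022) showed that, for curved losses, adapting to the norm of the comparator leaves regret rates unchanged. For kernel least-squares regression they state an additive overhead of order $\ln\ln T$. We determine the true overhead up to an additive constant. For the half squared error in Hilbert space, with responses bounded by $Y$, not knowing the comparator norm adds $\frac14Y^2\ln T+O(Y^2)$ to the minimax regret. No algorithm can therefore have a doubly logarithmic overhead without losing in the leading constant. More generally, we characterise all achievable norm-dependent regret bounds, up to an additive $O(Y^2)$, by a Kraft inequality over $\lceil 2T^{1/4}\rceil$ explicit intervals of norms. The matching algorithm is scale-free. The same $\frac14\ln T$ is the price of an unknown horizon, and it also appears in logistic regression.

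## 1 Introduction

In online learning with linear losses, not knowing the norm of the comparator multiplies the regret by the square root of a logarithm (Streeter and McMahan, 2012). If the scale of the data is also unknown, polynomial terms appear (Cutkosky, 2019; Mhammedi and Koolen, 2020). Curved losses are more forgiving, because differently tuned algorithms can be aggregated at an additive cost. Gerchinovitz and Yu (2011) used this for $\ell_1$-balls, and Mayo et al. (2022) developed it into scale-free adaptive algorithms for the standard curved losses.

For least-squares regression with features bounded by $X$ and responses bounded by $Y$, Corollary 14 of Mayo et al. reads

$$R_T(\theta)\le XY\|\theta\|\sqrt T+8Y^2\ln\Big(\frac{3e}{2}\Big|\log_2\frac{XY\sqrt T}{\|\theta\|X_{t^\star}^2}\Big|\Big),\tag{1}$$

where $X_{t^\star}$ is the norm of the first non-zero feature. Earlier, Vovk (2006) had obtained the same leading term, for comparators that are not too small, with an overhead of order $Y^2\ln T+X^2\|\theta\|^2$.

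The lower bounds in these two papers concern a known radius. That of Baby et al. (2021) concerns a fixed regularisation parameter, and Chen et al. (2026) rule out sublinear bounds that do not depend on the norms at all. Foster et al. (2015) give general criteria for the achievability of adaptive bounds in terms of sequential complexities. We know of no earlier determination of the additive overhead.

The overhead is well defined here, because the non-adaptive problem has an exact solution. For $X=Y=1$, the minimax regret against the ball of known radius $U$ is

$$V_T(U)=\begin{cases}U\sqrt T-U^2/2&\text{if }U\le\sqrt T,\\ T/2&\text{otherwise.}\end{cases}$$

We can therefore ask:

> *For which functions $\phi$ can one algorithm guarantee $R_T(\theta)\le V_T(\|\theta\|)+\phi(\|\theta\|)$ for all $\theta$?*

Theorems 4 and 5 answer this question for every $\phi$, up to an absolute additive constant. Table 1 lists some consequences.

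| Loss | What the learner does not know | Additive price | Result |
|---|---|---|---|
| Square | the radius | $\frac14\ln T$ | Cor. 6 |
| Square | the radius, within $[U,2U]$ | $\frac12\ln\big(1+\sqrt T\min\{U,1/U\}\big)$ | Cor. 6 |
| Square | the radius, with benchmark $(1+\varepsilon)V_T$ | $\frac12\ln\min\{1/\varepsilon,\sqrt T\}$ | Cor. 6 |
| Square | the horizon, at most $T$ (radius $1$) | $\frac14\ln T$ | Thm. 7 |
| Logistic | the radius, within $[0,2]$ | $\frac14\ln T$ | Thm. 9 |

*Table 1: Prices of adaptivity for $X=Y=1$. Each entry is both an upper and a lower bound, up to an absolute additive constant.*

The second row contradicts (1) for large $T$, and hence also Theorem 13 of Mayo et al., from which (1) is derived. Their proof rounds the regularisation parameter on a grid of ratio $2$, and the resulting factor $2$ is dropped in a later display. Restoring it does not affect any of their rates. Our lower bound shows that no other algorithm or analysis can recover the statements as printed. Theorem 8 gives a version with the optimal overhead.

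**Approach.** The lower bound hides a one-dimensional estimation problem inside a worst-case instance. After a phase of orthogonal features, the learner knows the direction of the best comparator so far, but not its length. Tilting later features slightly in that direction gives the comparator's predictions an offset proportional to its norm. A learner who knows the norm gets this offset for free, whereas an adaptive learner has to estimate it. We then count distinguishable offsets, as in lower bounds for universal coding (Rissanen, 1984; Grünwald, 2007).

For the upper bound, simply discretising the step size of gradient descent takes about $\sqrt T$ grid points. We show that about $T^{1/4}$ forecasters suffice. The reason is that for large norms, gradient descent beats the minimax guarantee whenever that guarantee is demanding, and the surplus pays for a coarser grid.

**Outline.** Section 2 treats the square loss and Section 3 the logistic loss. The longer proofs are in the appendices.

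**Setting and Preliminaries.** Let $\mathcal H$ be an infinite-dimensional Hilbert space, such as the feature space of a kernel. In round $t$ the learner sees $x_t\in\mathcal H$, predicts $a_t\in\mathbb R$, sees $y_t\in\mathbb R$ and loses $\ell(a_t,y_t)=(a_t-y_t)^2/2$. By convexity we may take the learner to be deterministic. It knows $T$ unless we say otherwise.

Write $X_t=\max_{r\le t}\|x_r\|$ and $Y_t=\max_{r\le t}|y_r|$. The data are *normalised* if $X_T,Y_T\le1$, and are *unit* data if $\|x_t\|=|y_t|=1$ for all $t$. An algorithm is *scale-free* if its predictions are unchanged when all features are multiplied by a positive constant, and are multiplied by $c>0$ when all responses are.

We measure performance by the gain over predicting zero:

$$W_t=\sum_{r\le t}\Big(a_ry_r-\frac{a_r^2}2\Big),\qquad W_t(\theta)=\sum_{r\le t}\Big(\langle\theta,x_r\rangle y_r-\frac{\langle\theta,x_r\rangle^2}2\Big).$$

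The regret is $R_t(\theta)=W_t(\theta)-W_t$. Put $G_t(\theta)=W_t(\theta)-V_t(\|\theta\|)$. Then the guarantee $R_t(\theta)\le V_t(\|\theta\|)+c$ is the same as $W_t\ge G_t(\theta)-c$. Throughout, $O(1)$ denotes a quantity bounded in absolute value by a universal constant.

## 2 Square Loss and Least-Squares Regression

### 2.1 Warm-up: A Hidden Offset

We first record the non-adaptive benchmark. Its lower half is due to Vovk (2006). Its upper half follows from the analysis of gradient descent by Cesa-Bianchi et al. (1996), as we recall in Lemma 10.

**Theorem 1 (Non-adaptive Minimax Regret).** *On normalised data, the minimax regret against $\{\|\theta\|\le U\}$ is $V_T(U)$. The lower bound holds with unit data and $\|\theta\|=U$.*

All our lower bounds use the following unit data. Let $e_1,e_2,\dots$ be orthonormal, and let the responses be independent uniform signs, with law $P_0$. Fix $m\ge1$ and set

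$$x_t=e_t\quad(t\le m),\qquad x_t=\kappa_tw+\rho_te_t\quad(t>m),\qquad w=\frac1{\sqrt m}\sum_{r\le m}y_re_r.\tag{2}$$

Here $\kappa_t\in[0,1]$ may depend on earlier responses, and $\rho_t=\sqrt{1-\kappa_t^2}$.

**Lemma 2.** *Consider the data (2).*

*(a) For any learner, $e^{W_t}$ is a $P_0$-supermartingale starting at $1$.*

*(b) For $t\ge m$ and $\beta\in[0,1]$, the comparator $\theta=\beta\sum_{r\le t}y_re_r$ has norm $\beta\sqrt t$. With $b_r=\beta\kappa_r\sqrt m$, it satisfies*

$$G_t(\theta)\ge\sum_{r=m+1}^t\Big[(1-\beta\rho_r)b_ry_r-\frac{b_r^2}2-\beta\kappa_r^2\Big].$$

**Proof.** Part (a) follows from $\cosh a\le e^{a^2/2}$.

For (b), note that $V_t(\|\theta\|)=t(\beta-\beta^2/2)$. In a round $r\le m$ the comparator gains exactly $\beta-\beta^2/2$. In a later round it predicts $\beta\rho_ry_r+b_r$ and gains

$$\beta\rho_r-\beta^2\rho_r^2/2+(1-\beta\rho_r)b_ry_r-b_r^2/2.$$

Now use $1-\kappa_r^2\le\rho_r\le1$. ∎

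With $m=T$ we get $G_T(\theta)\ge0$, while by (a) some response sequence has $W_T\le0$. This is the lower bound in Theorem 1. For $U>\sqrt T$, take $\beta=1$ and add a multiple of $e_{T+1}$ to $\theta$. A non-zero tilt $\kappa_t$ gives more.

**Theorem 3 (Lower Bound).** *For every even $T$ and every learner, there are unit data and a comparator with $1/\sqrt2\le\|\theta\|\le\sqrt2$ such that*

$$R_T(\theta)\ \ge\ V_T(\|\theta\|)+\tfrac14\ln T-5\ \ge\ \|\theta\|\sqrt T+\tfrac14\ln T-6.$$

For such data and comparators, the overhead in (1) is only $O(\ln\ln T)$.

**Proof.** Let $T=2n$. For $n<7$ the claim follows from Theorem 1, so assume $n\ge7$. Use (2) with $m=n$ and $\kappa_t=n^{-1/4}$. Let $c$ be the largest value of $R_T(\theta)-V_T(\|\theta\|)$ over these data and the stated range of norms.

Let $S=\sum_{t>n}y_t$, and suppose $n^{3/4}/2\le S\le n^{3/4}$. Apply Lemma 2(b) with $\beta=Sn^{-5/4}$. Then $\|\theta\|$ is in the stated range, $\beta\le n^{-1/2}$ and $b_t=S/n$. Hence

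$$W_T+c\ \ge\ \frac{S^2}{2n}-\frac{\beta S^2}{n}-\beta\sqrt n\ \ge\ \frac{S^2}{2n}-2.$$

For $0\le k\le n$ with the parity of $n$, the standard binomial estimate (Cover and Thomas, 2006, Lemma 17.5.1) gives $P_0(S=k)\ge(2n)^{-1/2}e^{-n\,\mathrm{kl}(k/n)}$, where

$$\mathrm{kl}(b)=\sum_{i\ge1}\frac{b^{2i}}{2i(2i-1)}\le\frac{b^2}2+\frac{b^4}5.$$

There are at least $\lfloor n^{3/4}/4\rfloor\ge n^{3/4}/8$ such $k$ in $[n^{3/4}/2,n^{3/4}]$, and each has $n(k/n)^4\le1$. By Lemma 2(a),

$$e^c\ \ge\ \mathbb E_0\,e^{W_T+c}\ \ge\ \frac{n^{3/4}}8\cdot\frac{e^{-2-1/5}}{\sqrt{2n}}\ \ge\ e^{-5}\,T^{1/4}.\qquad∎$$

### 2.2 All Achievable Regret Bounds

Define an increasing bijection $h:[0,\infty)\to[0,2T^{1/4})$ by

$$h(u)=\begin{cases}T^{1/4}\sqrt u&\text{if }u\le1,\\ T^{1/4}\big(2-1/\sqrt u\big)&\text{if }u\ge1.\end{cases}$$

It partitions the possible norms into $\lceil2T^{1/4}\rceil$ *cells* $C_j=\{u:\ j\le h(u)<j+1\}$, for $j=0,1,\dots$.

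An *overhead function* is any $\phi:[0,\infty)\to\mathbb R\cup\{\infty\}$ that is bounded below and not identically infinite. No regularity is assumed. Its Kraft sum is

$$Z_T(\phi)=\sum_j\ \sup_{u\in C_j}e^{-\phi(u)}.$$

**Theorem 4 (Scale-Free, Adaptive).** *For every $T$ and every overhead function $\phi$, there is a scale-free algorithm with the following guarantee. For all data, all positive $X\ge X_T$ and $Y\ge Y_T$, and all $\theta\in\mathcal H$,*

$$R_T(\theta)\le Y^2\big(V_T(u)+\phi(u)+\ln Z_T(\phi)+5\big),\qquad\text{where }u=\|\theta\|X/Y.$$

The algorithm aggregates $O(T^{1/4})$ copies of gradient descent. Unlike (1), its bound does not involve $X_{t^\star}$.

**Theorem 5 (Lower Bound).** *Suppose a learner guarantees $R_T(\theta)\le V_T(\|\theta\|)+\phi(\|\theta\|)+c$ for all $\theta$ and all unit data. Then $c\ge\ln Z_T(\phi)-O(1)$.*

Let $P_T(\phi)$ be the infimum of the constants $c$ for which this guarantee is achievable on normalised data. Together, the two theorems give

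$$P_T(\phi)=\ln Z_T(\phi)+O(1).\tag{3}$$

Adapting to the norm is thus as hard as encoding the index of its cell. Adapting to $X$ and $Y$ as well costs only $O(Y^2)$ more.

**Corollary 6 (Price of Adaptivity).**

1. *If $\phi=0$, then $P_T(\phi)=\frac14\ln T+O(1)$.*
2. *If $U>0$, and $\phi$ is $0$ on $[U,2U]$ and infinite elsewhere, then $P_T(\phi)=\frac12\ln\big(1+\sqrt T\min\{U,1/U\}\big)+O(1)$.*
3. *If $\phi=\varepsilon V_T$ with $0<\varepsilon\le1$, then $P_T(\phi)=\frac12\ln\min\{1/\varepsilon,\sqrt T\}+O(1)$.*

**Proof.** In the first two cases, $Z_T(\phi)$ counts the cells that meet $\{\phi=0\}$. For the second, use $uh'(u)=\frac12T^{1/4}\min\{u,1/u\}^{1/2}$.

For the third, $V_T(u)\ge h(u)^2/8$ for all $u$, and $V_T(u)\le h(u)^2$ for $u\le1$. Therefore

$$\sum_{0\le j\le T^{1/4}}e^{-\varepsilon j^2}\ \le\ Z_T(\phi)\ \le\sum_{0\le j<2T^{1/4}}e^{-\varepsilon j^2/8}.$$

Both sums are of order $\min\{\varepsilon^{-1/2},T^{1/4}\}$. ∎

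The price is not monotone in the radius. It peaks at $UX=Y$ and falls back to a constant by $UX=Y\sqrt T$, although the regret grows throughout this range. At the peak, knowing the radius within a factor $2$ saves only a constant. The third item shows that, for a known horizon, any fixed loss in the leading constant makes even the $\ln\ln T$ term unnecessary.

The horizon behaves like the radius, and the two prices do not add up.

**Theorem 7 (Unknown Horizon).** *The algorithm of Theorem 4 with $\phi=0$ satisfies*

$$R_t(\theta)\le Y^2\big(V_t(\|\theta\|X/Y)+\tfrac14\ln T+7\big)$$

*for all $\theta$ and all $t\le T$. Conversely, suppose a learner guarantees $R_t(\theta)\le V_t(1)+c$ for all $\|\theta\|\le1$, all $t\le T$ and all unit data. Then $c\ge\frac14\ln T-O(1)$.*

### 2.3 The Log-Determinant Bound

Let $K_T$ be the Gram matrix of the features. Theorem 13 of Mayo et al. aims to match the bound of the best tuned kernel forecaster KAAR (Gammerman et al., 2004). This is possible at the same price as above.

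**Theorem 8 (Scale-Free, Adaptive, Data-Dependent).** *For every $T$ there is a scale-free algorithm such that, for all data with $X_T>0$, all $\theta$ and all $\lambda>0$,*

$$R_T(\theta)\le\frac{\lambda\|\theta\|^2}2+\frac{Y_T^2}2\ln\det\Big(I+\frac{K_T}\lambda\Big)+Y_T^2\Big(\frac14\ln T+2\ln\Big(2+\Big|\log_2\frac\lambda{X_{t^\star}^2}\Big|\Big)+3\Big).$$

*The coefficient $\frac14$ cannot be lowered.*

## 3 Logistic Regression

Now let $\|x_t\|\le1$ and $y_t\in\{-1,1\}$. The learner predicts a distribution $p_t$ and loses $-\ln p_t(y_t)$, while a comparator $\theta$ loses $\ln(1+e^{-y_t\langle\theta,x_t\rangle})$. Write $R_T^{\log}$ for the regret and $V_T^{\log}(U)$ for the minimax regret against the ball of radius $U$.

**Theorem 9 (Logistic Loss).** *Let $\phi$ be an overhead function that is infinite on $(1,\infty)$. The infimum of the constants $c$ for which one can guarantee*

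$$R^{\log}_T(2\theta)\le V_T^{\log}(2\|\theta\|)+\phi(\|\theta\|)+c\qquad\text{for all }\theta$$

*is $\ln Z_T(\phi)+O(1)$. In particular, adapting to a radius in $[0,2]$ costs $\frac14\ln T+O(1)$.*

**Proof.** Redefine the learner's gain as $W_t=\sum_{r\le t}\ln(2p_r(y_r))$. Then Lemma 2(a) still holds. With $f=\langle\theta,x_t\rangle$, the gain of the comparator $2\theta$ over the uniform prediction is $y_tf-\ln\cosh f\ge y_tf-f^2/2$. Hence $R^{\log}_t(2\theta)\ge W_t(\theta)-W_t$.

Our lower bounds use nothing else about the loss. So $V_T^{\log}(2u)\ge V_T(u)$, and Theorem 5 holds with $R_T^{\log}(2\theta)$ in place of $R_T(\theta)$.

For the upper bound, Bayesian prediction with the Gaussian process prior of covariance $\sigma^2\langle x,x'\rangle$ satisfies

$$R_T^{\log}(\theta)\le\frac{\|\theta\|^2}{2\sigma^2}+\frac12\ln\det\Big(I+\frac{\sigma^2K_T}4\Big)$$

(Kakade et al., 2005). Take $\sigma^2=4\beta$. For $\|\theta\|=\gamma\sqrt T\le1$ this gives

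$$R_T^{\log}(2\theta)\le\frac{\|\theta\|^2}{2\beta}+\frac{\beta T}2\le V_T(\|\theta\|)+\frac12+\frac{T(\gamma-\beta)^2}{2\beta}.$$

The choice $\beta=u/\sqrt T$ shows that $V_T^{\log}(2u)\le V_T(u)+\frac12$ for $u\le1$, so the two benchmarks are interchangeable.

By Case 1 in the proof of Lemma 11, one value of $\beta$ per cell makes the last term at most $2$. Finally, take the Bayesian mixture of these predictors with prior $\sup_{C_j}e^{-\phi}/Z_T(\phi)$ on cell $j$. ∎

## 4 Discussion, Conclusions and Future Work

For curved losses, adaptivity is free at the level of rates, but its exact cost is logarithmic. For least-squares regression in Hilbert space, (3) describes this cost for every way of distributing it over comparator norms.

Three questions remain. Our lower bounds use dimension at least $T$, and the price in lower dimensions is open. For logistic regression we have matching bounds only for bounded radii. Finally, the constant in Theorem 5 is large, unlike those in Theorems 3 and 4, and we have not tried to optimise it.

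## References

- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- D. Baby, H. Hasson and Y. Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550, 2021.
- N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.
- F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- D. J. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.
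- A. Gammerman, Y. Kalnishkan and V. Vovk. On-line prediction with kernels and the complexity approximation principle. *UAI*, 2004.
- S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. arXiv:1105.4042, 2011.
- P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.
- S. Kakade, M. Seeger and D. P. Foster. Worst-case bounds for Gaussian process models. *NeurIPS*, 2005.
- J. Mayo, H. Hadiji and T. van Erven. Scale-free unconstrained online learning for curved losses. *COLT*, 2022. arXiv:2202.05630.
- Z. Mhammedi and W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.
- F. Orabona, K. Crammer and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 2015.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.
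- M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. *TAMC*, 2006. arXiv:cs/0511058.

## Appendix A. Proofs of the Regret Bounds

### A.1 Gradient Descent

For $\beta\in(0,1]$, the forecaster $\mathrm{GD}(\beta)$ predicts

$$a_t=\frac{\beta}{X_t^2}\langle g_{t-1},x_t\rangle,\qquad g_t=\sum_{r\le t}(y_r-a_r)x_r,$$

with the convention $0/0=0$. Its *shrunk* version makes the same updates but outputs $(1-\beta)a_t$. Both are scale-free. We denote their gains by $W_t^\beta$ and $\widetilde W_t^\beta$.

The next lemma is the bound of Cesa-Bianchi et al. (1996), combined with a time-varying regulariser as in Orabona et al. (2015).

**Lemma 10.** *On normalised data, for all $t$ and $\theta$,*

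$$\widetilde W_t^\beta\ \ge\ (1-\beta)W_t^\beta\ \ge\ W_t(\theta)-\frac{1-\beta}{2\beta}\|\theta\|^2-\frac{\beta t}2.$$

*If $\|\theta\|=\gamma\sqrt t$ with $\gamma\le1$, the right-hand side equals $G_t(\theta)-t(\gamma-\beta)^2/(2\beta)$.*

**Proof.** The first inequality holds because $(1-\beta)^2\le1-\beta$.

For the second, let $\xi_r=y_r-a_r$ and $\zeta_r=y_r-\langle\theta,x_r\rangle$. Expanding $\|g_r\|^2$ and using $X_{r-1}\le X_r$ gives

$$\frac{\beta\|g_r\|^2}{2X_r^2}\le\frac{\beta\|g_{r-1}\|^2}{2X_{r-1}^2}+\xi_ra_r+\frac\beta2\xi_r^2.$$

Sum over $r\le t$, and use $X_t\le1$ and $\langle\theta,g_t\rangle\le\frac{\|\theta\|^2}{2\beta}+\frac\beta2\|g_t\|^2$. This yields

$$\sum_r\xi_r(\xi_r-\zeta_r)\le\frac{\|\theta\|^2}{2\beta}+\frac\beta2\sum_r\xi_r^2.$$

Multiply by $2(1-\beta)$ and apply $2(1-\beta)\xi\zeta\le(1-\beta)^2\xi^2+\zeta^2$ to get

$$(1-\beta)\sum_r\xi_r^2\le\sum_r\zeta_r^2+\frac{1-\beta}\beta\|\theta\|^2.$$

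Now substitute $\sum\xi_r^2=\sum y_r^2-2W_t^\beta$ and $\sum\zeta_r^2=\sum y_r^2-2W_t(\theta)$, and use $\sum y_r^2\le t$. The final claim follows by expanding $(\gamma-\beta)^2$. ∎

The shrunk forecaster with $\beta=\min\{1,U/\sqrt T\}$ proves the upper bound in Theorem 1. For $U=0$, predict zero.

**Lemma 11 (Seven Forecasters per Cell).** *For each cell $C_j$ there is a set of at most seven scale-free forecasters with the following property. For all normalised data, all $t\le T$ and all $\theta$ with $\|\theta\|\sqrt{T/t}\in C_j$, one of them has gain at least $G_t(\theta)-2$ at time $t$.*

**Proof.** Let $\gamma=\|\theta\|/\sqrt t$, so that $\gamma\sqrt T\in C_j$.

*Case 1: $\gamma\le T^{-1/2}$.* Here $j\le\sqrt{T\gamma}<j+1$. Use the shrunk forecaster with $\beta=\min\{(j+1)^2/T,\,T^{-1/2}\}$. Since $\beta\ge\gamma$,

$$\frac{t(\gamma-\beta)^2}{2\beta}\le\big(\sqrt{T\beta}-\sqrt{T\gamma}\big)^2\,\frac{(\sqrt\beta+\sqrt\gamma)^2}{2\beta}\le2.$$

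Lemma 10 gives the claim.

*Case 2: $T^{-1/2}<\gamma<1$.* On this part of the cell, $\gamma^{-1/2}$ ranges over an interval of length at most $1$. So this part is covered by two adjacent intervals $[\beta_1,\beta_2]\subseteq(0,1]$, each with $\beta_1^{-1/2}-\beta_2^{-1/2}\le\frac12$. Each of them satisfies

$$1-\beta_1/\beta_2\le2\big(1-\sqrt{\beta_1/\beta_2}\big)\le\sqrt{\beta_1}.\tag{4}$$

Include the shrunk forecasters at the three endpoints, and the unshrunk ones at the two left endpoints.

Fix the interval that contains $\gamma$, and define $q(v)=G_t(v\theta/\gamma)$ for $v\in[0,1]$. This is a polynomial of degree at most two, with $q(0)=0$ and $q(\gamma)=G_t(\theta)$. By Lemma 10,

$$\widetilde W_t^{\beta_i}\ge(1-\beta_i)W_t^{\beta_i}\ge q(\beta_i),\qquad i=1,2.$$

If the maximum of $q$ on $[\beta_1,\beta_2]$ is attained at an endpoint, a shrunk forecaster suffices.

Otherwise $q$ is strictly concave, with vertex $v^*\in(\beta_1,\beta_2)$. Because $q(0)=0$, we then have $q(v^*)>0$ and

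$$q(v)=q(v^*)\big(1-(1-v/v^*)^2\big).$$

By (4), $q(\beta_1)\ge(1-\beta_1)q(v^*)$. Since $\beta_1<1$, it follows that $W_t^{\beta_1}\ge q(v^*)\ge G_t(\theta)$.

*Case 3: $\gamma\ge1$.* Since $W_t(\theta)\le t/2$, we have $G_t(\theta)\le0$, and predicting zero suffices. ∎

### A.2 Aggregation

We use the clipping scheme of Mayo et al. (2022, Lemma 11), which builds on Cutkosky (2019). We replace their weighted mean by Vovk's substitution function, which has the optimal mixability constant.

**Lemma 12.** *Given countably many scale-free forecasters with gains $W_t^i$, and a prior $\pi$ on them, there is a scale-free algorithm with*

$$W_t\ge W_t^i-Y_t^2\big(\ln(1/\pi_i)+1\big)\qquad\text{for all }i\text{ and }t.$$

**Proof.** Let $\bar y_t$ and $\bar a_{t,i}$ be the response and the $i$-th prediction, clipped to $[-Y_{t-1},Y_{t-1}]$. Put

$$L_{t,i}=\sum_{r\le t}\ell(\bar a_{r,i},\bar y_r),\qquad M_t(\eta)=-\frac1\eta\ln\sum_i\pi_ie^{-\eta L_{t,i}}.$$

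While $Y_{t-1}=0$, predict zero. All clipped losses vanish in these rounds.

Afterwards, let $\eta_t=1/Y_{t-1}^2$. The loss $\ell$ is $1/Y^2$-mixable on $[-Y,Y]$ (Vovk, 2001). So there is a prediction $a_t\in[-Y_{t-1},Y_{t-1}]$ with

$$\ell(a_t,\bar y_t)\le M_t(\eta_t)-M_{t-1}(\eta_t)$$

for every value of $\bar y_t$. Computing it in units of $Y_{t-1}$ makes the algorithm scale-free.

By Jensen's inequality $M_t(\eta)$ is non-increasing in $\eta$, and $\eta_t$ is non-increasing in $t$. Telescoping therefore gives

$$\sum_{r\le t}\ell(a_r,\bar y_r)\le L_{t,i}+Y_t^2\ln(1/\pi_i).$$

It remains to undo the clipping. Let $\hat a$ be $a_{r,i}$ clipped to $[-Y_r,Y_r]$. Then

$$\begin{aligned}\ell(a_r,y_r)-\ell(a_{r,i},y_r)&\le\ell(a_r,y_r)-\ell(\hat a,y_r)\\&=\ell(a_r,\bar y_r)-\ell(\hat a,\bar y_r)+(y_r-\bar y_r)(\hat a-a_r)\\&\le\ell(a_r,\bar y_r)-\ell(\bar a_{r,i},\bar y_r)+Y_r^2-Y_{r-1}^2.\end{aligned}$$

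Summing over $r\le t$ completes the proof. ∎

**Proof of Theorem 4 and of the upper bound in Theorem 7.** Give cell $j$ the prior mass $\sup_{C_j}e^{-\phi}/Z_T(\phi)$. Divide it equally among the forecasters of Lemma 11, and apply Lemma 12.

The resulting algorithm is scale-free, so we may assume $X=Y=1$. For $t\le T$, the two lemmas give

$$W_t\ge G_t(\theta)-\phi\big(\|\theta\|\sqrt{T/t}\big)-\ln Z_T(\phi)-\ln7-3.$$

Since $\ln7<2$, the case $t=T$ is Theorem 4. For Theorem 7, take $\phi=0$ and use $Z_T(0)\le3T^{1/4}$. ∎

### A.3 The Log-Determinant Bound

**Proof of Theorem 8.** Write $L(\lambda)=\ln\det(I+K_T/\lambda)$. KAAR with parameter $\lambda$ satisfies

$$R_T(\theta)\le\frac\lambda2\|\theta\|^2+\frac{Y_T^2}2\sum_t\tau_t,$$

where $\tau_t=\langle x_t,(\lambda I+\sum_{r\le t}x_r\otimes x_r)^{-1}x_t\rangle$ and $\prod_t(1-\tau_t)=e^{-L(\lambda)}$ (Vovk, 2001; Azoury and Warmuth, 2001). By the AM–GM inequality, $\sum_t\tau_t\le T(1-e^{-L(\lambda)/T})$.

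Let $\delta=T^{-1/4}$. Use Lemma 12 to aggregate the copies of KAAR with parameters $\lambda_k=X_{t^\star}^2(1+\delta)^k$, $k\in\mathbb Z$. Each copy predicts zero before round $t^\star$ and is scale-free. Take the prior $\pi_k\propto(1+\delta|k|)^{-2}$, whose normalising constant is at most $3/\delta$.

Given $\lambda\in[\lambda_k,\lambda_{k+1}]$, let $\lambda'$ be a random endpoint of this interval with mean $\lambda$. Both endpoints satisfy

$$\ln(1/\pi)\le\tfrac14\ln T+\ln3+2\ln\big(2+|\log_2(\lambda/X_{t^\star}^2)|\big).$$

In terms of the eigenvalues $\mu_i$ of $K_T$,

$$L''(\nu)=\sum_i\big(\nu^{-2}-(\nu+\mu_i)^{-2}\big)\le2L(\nu)/\nu^2.$$

Also $L(\lambda_k)\le2L(\lambda)$. The error bound for linear interpolation then gives $\mathbb E L(\lambda')\le(1+\epsilon)L(\lambda)$ with $\epsilon=\delta^2/2$.

For all $x$, we have $1-e^{-(1+\epsilon)x}-x\le\frac{\epsilon-\ln(1+\epsilon)}{1+\epsilon}\le\epsilon^2/2$. Together with Jensen's inequality, this gives

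$$\mathbb E\,T\big(1-e^{-L(\lambda')/T}\big)\le L(\lambda)+T\epsilon^2/2=L(\lambda)+\tfrac18.$$

So one of the two copies has regret at most $\frac\lambda2\|\theta\|^2+\frac{Y_T^2}2(L(\lambda)+\frac18)$. The stated bound follows because $\frac1{16}+1+\ln3<3$.

For optimality, take the data and comparator of Theorem 3 and set $\lambda=\sqrt T/\|\theta\|$. Since $L(\lambda)\le T/\lambda$, the first two terms of the bound sum to at most $\|\theta\|\sqrt T$. The term involving $X_{t^\star}$ is $O(\ln\ln T)$. ∎

## Appendix B. Proofs of the Lower Bounds

Both remaining lower bounds follow from one Kraft inequality, which allows each cell its own horizon.

**Proposition 13.** *Let $J$ be a set of cell indices for horizon $T$. For each $j\in J$, let $\beta_j\sqrt T\in C_j$, let $T_j\ge T$ be an integer, and let $c_j\in\mathbb R$. Suppose that, for every $j\in J$, a learner guarantees*

$$R_{T_j}(\theta)\le V_{T_j}(\|\theta\|)+c_j$$

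*on all unit data, whenever $\|\theta\|=\beta_j\sqrt{T_j}$. Then $\sum_{j\in J}e^{-c_j}$ is at most an absolute constant.*

**Proof.** We run the construction of Theorem 3 in stages, from large to small values of $\beta$. After each stage, a test decides whether to stop tilting the features.

Define $I(\beta)=\min\{T\beta,1/\beta\}$, which is at most $\sqrt T$, and $H(\beta)=h(\beta\sqrt T)$. Then

$$\sqrt{I(\beta)}=\min\{H(\beta),\,2T^{1/4}-H(\beta)\},\qquad H'(\beta)=\frac{\sqrt{I(\beta)}}{2\beta},$$

and $H'$ is decreasing.

*Thinning.* By Theorem 1, every $c_j\ge0$. At most $65$ indices have $I(\beta_j)<1024$. They contribute at most $65$ to the sum, and we discard them.

For each other index, let $s_j=2^{-k_j}$ be the power of two with $s_j\le\beta_j<2s_j$. Split these indices into eight classes according to $k_j\bmod2$ and $j\bmod4$. It suffices to bound the sum over one class, which we again call $J$.

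Let $\mathcal S=\{s_j:j\in J\}$ and write $I_s=I(s)$. Distinct elements of $\mathcal S$ differ by a factor that is a power of $4$, and $512\le I_s\le\sqrt T$. Summing geometric series on each side of $T^{-1/2}$ gives

$$\sum_{s\in\mathcal S}\frac1{I_s}\le\frac1{192},\qquad\sum_{s\in\mathcal S}I_s^2\le\frac{32}{15}T.\tag{5}$$

If $i\ne j$ and $s_i=s_j=s$, then $|H(\beta_i)-H(\beta_j)|>3$. Hence

$$|\beta_i-\beta_j|>\frac3{H'(s)}=\frac{6s}{\sqrt{I_s}}.\tag{6}$$

*The data.* Use (2) with $m=\lceil T/2\rceil$. For $s\in\mathcal S$, set

$$n_s=\Big\lceil\frac{I_s^2}8+\frac{2T}{I_s}\Big\rceil,\qquad z_s=\frac1s\sqrt{\frac{I_s}{n_s}}.$$

After round $m$, reserve consecutive blocks $B_s$ of $n_s$ rounds, in decreasing order of $s$. Since $n_s\le I_s^2/8+3T/I_s$, (5) gives $\sum_sn_s<T/2$. So all blocks end by round $T$. Define

$$\hat\beta_s=\frac1{n_sz_s}\sum_{t\in B_s}y_t.$$

The adversary *stops* at the end of the first block with $\hat\beta_s\ge3s/4$. Until then it uses $\kappa_t=z_s/\sqrt m$ in block $B_s$. In all other rounds it uses $\kappa_t=0$. This is admissible, because

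$$\frac{z_s^2}m\le\frac{2I_s}{Ts^2n_s}\le\frac{I_s^2}{T^2s^2}\le1.$$

*Disjoint events.* Fix $j\in J$, and write $s=s_j$ and $\beta=\beta_j$. Let

$$A_j=\big\{\hat\beta_{s'}<3s'/4\text{ for all }s'\in\mathcal S\text{ with }s'>s\big\}\cap\big\{|\hat\beta_s-\beta|<3s/\sqrt{I_s}\big\}.$$

Since $3/\sqrt{512}<1/4$, on $A_j$ the adversary stops exactly at the end of $B_s$. Together with (6), this shows that the events $A_j$ are disjoint. They depend only on the first $T$ responses.

Let $B$ be the union of the blocks $B_{s'}$ with $s'\ge s$. In the next two steps, for $t\in B_{s'}\subseteq B$, the symbols $\kappa_t$, $\rho_t$ and $b_t=\beta z_{s'}$ denote the deterministic values that these quantities take on $A_j$. Note that $b_t^2\le4I_{s'}/n_{s'}\le32/I_{s'}<1$.

*The event is likely under a tilted law.* Let $P_j$ make the responses independent signs, with mean $b_t$ for $t\in B$ and mean $0$ otherwise. Under $P_j$, for each $s'\ge s$, the statistic $\hat\beta_{s'}$ has mean $\beta$ and variance at most $s'^2/I_{s'}$. For $s'>s$ we have $\beta<s'/2$. Chebyshev's inequality and (5) give

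$$P_j(A_j)\ge1-\sum_{s'>s}\frac{16}{I_{s'}}-\frac19\ge\frac34.\tag{7}$$

*Change of measure.* By Lemma 2(b) and the learner's guarantee, on $A_j$ we have $W_{T_j}\ge\Lambda-c_j$, where

$$\Lambda=\sum_{t\in B}\Big[(1-\beta\rho_t)b_ty_t-\frac{b_t^2}2-\beta\kappa_t^2\Big].$$

The likelihood ratio is $dP_j/dP_0=\prod_{t\in B}(1+b_ty_t)$. Since $\ln(1+x)\le x-x^2/2+x^3/3$ for $x>-1$,

$$\ln\frac{dP_j}{dP_0}-\Lambda\ \le\ D:=\sum_{t\in B}\Big[\Big(\beta\rho_tb_t+\frac{b_t^3}3\Big)y_t+\beta\kappa_t^2\Big].$$

Because $\beta\le1/1024$, both the mean and the variance of $D$ under $P_j$ are at most

$$\Delta=\sum_{t\in B}\big(\beta b_t^2+\beta\kappa_t^2+b_t^4\big).$$

We bound the three parts of $\Delta$. For $s'=4^is$ we have $I_{s'}\le4^iI_s$, so

$$\sum_{s'\ge s}n_{s'}z_{s'}^2=\sum_{s'\ge s}\frac{I_{s'}}{s'^2}\le\frac43\cdot\frac{I_s}{s^2}.$$

Using $\beta<2s$, $m\ge T/2$ and $I_s=\min\{Ts,1/s\}$, we obtain

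$$\sum_{t\in B}\beta b_t^2\le\frac{32}3\,sI_s\le\frac{32}3,\qquad\sum_{t\in B}\beta\kappa_t^2\le\frac{16}3\cdot\frac{I_s}{Ts}\le\frac{16}3,$$

$$\sum_{t\in B}b_t^4=\sum_{s'\ge s}\Big(\frac\beta{s'}\Big)^4\frac{I_{s'}^2}{n_{s'}}\le8\cdot16\cdot\frac{256}{255}<129.$$

Thus $\Delta\le145$, and Chebyshev's inequality gives $P_j(D>170)\le145/25^2<1/4$. Combining this with (7),

$$\mathbb E_0\big[\mathbf 1_{A_j}e^{W_{T_j}}\big]\ \ge\ e^{-c_j}\,\mathbb E_j\big[\mathbf 1_{A_j}e^{-D}\big]\ \ge\ \tfrac12e^{-170}e^{-c_j}.$$

*Summing.* The events $A_j$ are disjoint and are determined by time $T\le T_j$. By Lemma 2(a),

$$\sum_{j\in J}\mathbb E_0\big[\mathbf 1_{A_j}e^{W_{T_j}}\big]\le\sum_{j\in J}\mathbb E_0\big[\mathbf 1_{A_j}e^{W_T}\big]\le1.$$

So each of the eight classes contributes at most $2e^{170}$ to $\sum_je^{-c_j}$. ∎

**Proof of Theorem 5.** In each cell on which $\phi$ is not identically infinite, choose $u_j$ with $e^{-\phi(u_j)}\ge\frac12\sup_{C_j}e^{-\phi}$. Apply Proposition 13 with $T_j=T$, $\beta_j=u_j/\sqrt T$ and $c_j=\phi(u_j)+c$. It shows that $e^{-c}Z_T(\phi)$ is at most an absolute constant. ∎

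**Proof of the lower bound in Theorem 7.** By Theorem 1 we have $c\ge0$, so we may assume $T\ge2$. Let $T'=\lfloor T/2\rfloor$, and use the function $h$ and the cells for horizon $T'$.

As $t$ runs from $T'$ to $2T'$, the value $h(\sqrt{T'/t})=\sqrt{T'}\,t^{-1/4}$ decreases from $T'^{1/4}$ to $(T'/2)^{1/4}$, in steps smaller than $1$. The points $\sqrt{T'/t}$ therefore meet at least $(1-2^{-1/4})T'^{1/4}$ cells.

For each such cell, choose a corresponding $t$ and set $T_j=t$, $\beta_j=t^{-1/2}$ and $c_j=c$. The comparators in Proposition 13 then all have norm $1$. It follows that $e^{-c}T^{1/4}$ is at most an absolute constant. ∎
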